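# Embedding Nonexpansive Mappings in Uniformly Asymptotically Regular Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a uniformly asymptotically regular (u.a.r.) nonexpansive self-mapping of a closed convex subset of a real Hilbert space $H$ is the time-one map of a u.a.r. nonexpansive semigroup on a larger space. The answer is affirmative when the mapping has bounded range, and also when it is averaged and has a fixed point. In both cases the semigroup acts on $L^2(0,1;H)$, has the same fixed points as the mapping, and satisfies an explicit rate. In general the answer is negative: we construct a u.a.r. linear contraction of $\ell^2$ with no such embedding, linear or nonlinear. We also show that all linear $\alpha$-averaged operators embed in linear u.a.r. contraction semigroups exactly when $\alpha\le 1/2$. As an application, an unconstrained viscosity extragradient method with powers of u.a.r. mappings is shown to be a special case of its semigroup version.

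## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. For $\alpha\in\,]0,1[$, it is *$\alpha$-averaged* if $T=(1-\alpha)I+\alpha V$ with $V:C\to H$ nonexpansive. Equivalently,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\frac{1-\alpha}{\alpha}\|(T-I)x-(T-I)y\|^2,\qquad x,y\in C.\tag{1}$$

A *nonexpansive semigroup* on a closed convex set $D$ is a family $\mathcal U=\{U(t):t\ge0\}$ of nonexpansive self-mappings of $D$ with $U(0)=I$, $U(s+t)=U(s)U(t)$, and continuous orbits. Its common fixed point set is $F(\mathcal U)$. It is *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{t\to\infty}\sup_{x\in B}\|U(t+h)x-U(t)x\|=0\tag{2}$$
for each $h\ge0$ and each bounded $B\subset D$. Likewise, $T$ is u.a.r. if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$.

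Condition (2) is a standard hypothesis in the approximation of common fixed points; see [1–4], and see [5] for single mappings. Latif and Eslamian [1] studied the iteration
$$\begin{aligned}y_n&=\alpha_nx_n+\sum_{i}\beta_{n,i}z_{n,i}+\gamma_nU_1(t_n)x_n+\eta_nU_2(t_n)x_n,\\ x_{n+1}&=\theta_n\gamma\,\varphi(x_n)+(I-\theta_nA)y_n.\end{aligned}\tag{3}$$
Here the $z_{n,i}$ are extragradient steps from $x_n$, $\mathcal U_1$ and $\mathcal U_2$ are u.a.r. semigroups, $t_n\to\infty$, $\varphi$ is a strict contraction, and $A$ is strongly positive. After their result for semigroups [1, Theorem 8], they state a companion with powers $T_j^n$ in place of $U_j(t_n)$ [1, Theorem 9]. The companion would be a special case of the first result if each $T_j$ were the time-one map of a u.a.r. semigroup. This raises the question of which mappings have that property.

One has to allow a larger space. For example, $Tx=|x|$ on $[-1,1]$ is u.a.r., but every nonexpansive semigroup on an interval preserves order. We therefore say that $T$ *embeds* in $\mathcal U$ if $\mathcal U$ acts on a closed convex set $D\supset C$ in a Hilbert space $K\supset H$, and
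$$U(1)x=Tx,\qquad x\in C.$$
If $\mathcal U$ is u.a.r., then so is $T$. Our question is whether every u.a.r. nonexpansive mapping embeds in a u.a.r. nonexpansive semigroup.

Embedding on the same space is a classical problem; see Eisner [6] for linear operators and [7] for holomorphic maps. On a larger space there is the well-known suspension, used for linear operators in [8, 9]. Identify $H$ with the constant functions in $\mathcal H:=L^2(0,1;H)$ and, for $C$-valued $f$, put
$$(U(t)f)(s)=T^{\lfloor s+t\rfloor}f\big(s+t-\lfloor s+t\rfloor\big).\tag{4}$$
This semigroup is never u.a.r. when $T$ has two fixed points, because every $F(T)$-valued function has a periodic orbit. Convex combinations of points on the orbits of constants can already be periodic. For $Tx=|x|$, the midpoint of $U(1/2)(-1)$ and the constant $1$ is the indicator function of $]1/2,1[$. Kōmura [10] showed that a nonexpansive semigroup on an arbitrary subset of a Hilbert space extends to a closed convex set, but his theorem gives no control of the asymptotic behavior of the new orbits. We know of no earlier result on embeddings that preserve (2).

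In this paper, we add to (4) a nonlinear feedback that vanishes along the orbits of constants and damps the unwanted oscillations. This answers the question affirmatively for mappings with bounded range (Theorem 5) and for averaged mappings with a fixed point (Theorem 7). We then prove a rigidity property of all u.a.r. semigroups with a fixed point (Theorem 8), which gives a negative answer in general (Theorem 9). Theorem 10 shows that the semigroup may have to be nonlinear even when $T$ is linear and averaged. We do not obtain a characterization that covers all mappings with unbounded range.

## 2. Preliminaries

We write $[x,y]$ for the segment joining $x$ and $y$. When an expression is evaluated at two arguments, $\Delta$ denotes the difference of its two values.

**Lemma 1** (Kirszbraun–Valentine; see [11]). *Every nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

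**Lemma 2.** *Let $T:C\to C$ be nonexpansive and put $\widehat T=TP_C:H\to H$. Then $\widehat T$ is a nonexpansive extension of $T$ with the same range and the same fixed points, and $\widehat T^n=T^nP_C$ for $n\ge1$. If $T$ is $\alpha$-averaged, then*
$$\|\Delta\widehat Tx\|^2\le\|\Delta x\|^2-(1-\alpha)\|\Delta(\widehat T-I)x\|^2.\tag{5}$$

*Proof.* Only (5) needs an argument. Put $a=\|\Delta(P_C-I)x\|$ and $b=\|\Delta(T-I)P_Cx\|$. By (1) and the firm nonexpansiveness of $P_C$,
$$\|\Delta x\|^2-\|\Delta\widehat Tx\|^2\ge a^2+\tfrac{1-\alpha}{\alpha}b^2\ge(1-\alpha)(a+b)^2.$$
Since $a+b\ge\|\Delta(\widehat T-I)x\|$, (5) follows. ∎

The next lemma produces our semigroups. Formally, it solves the transport equation $\partial_tf=\partial_sf+\Psi$ with the boundary condition $f(1)=\Phi$, where $\Phi$ and $\Psi$ depend on the outgoing value $u=f(0)$ and the mean $m=\int_0^1f$. Hypothesis (6) is the passivity condition familiar from boundary control theory.

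**Lemma 3.** *Let $\Phi,\Psi:H\times H\to H$ be Lipschitz functions of $(u,m)$ such that, for every pair of arguments,*
$$\Lambda:=\|\Delta u\|^2-\|\Delta\Phi\|^2-2\langle\Delta\Psi,\Delta m\rangle\ge0.\tag{6}$$
*For each $f\in\mathcal H$ there are a unique $v\in L^2_{\rm loc}([0,\infty[;H)$ and a unique locally absolutely continuous $q:[0,\infty[\to H$ such that $v=f$ on $]0,1[$, $q(0)=0$, and, almost everywhere,*
$$q'(t)=\Psi(u(t),m(t)),\qquad v(t+1)+q(t)=\Phi(u(t),m(t)),\tag{7}$$
*where $u=v+q$ and $m(t)=\int_t^{t+1}v+q(t)$. Put $(U(t)f)(s)=v(t+s)+q(t)$. Then the following hold.*

(i) *$\mathcal U$ is a nonexpansive semigroup on $\mathcal H$, and $\frac{d}{dt}\|\Delta U(t)f\|^2=-\Lambda$ almost everywhere along any two trajectories.*

(ii) *For $0\le\tau\le t$ and $0\le h\le1$, we have $\|U(t+h)f-U(t)f\|\le3E(\tau)$, where*
$$E(\tau)=\|u-m\|_{L^2(\tau,\tau+2)}+\|m'\|_{L^2(\tau,\tau+2)}+\|q'\|_{L^2(\tau,\tau+2)}.$$

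(iii) *Suppose that $T:H\to H$ satisfies*
$$\Phi(x,y)=Tx,\qquad\Psi(x,y)=0\qquad\text{whenever }y\in[x,Tx].\tag{8}$$
*Then $U(1)x=Tx$ for $x\in H$, and $F(T)\subset F(\mathcal U)$. Conversely, if $f\in F(\mathcal U)$ and, along its trajectory, $\Psi=0$ and $\Phi=Tu$ almost everywhere, then $f\in F(T)$.*

*Proof.* Any solution of (7) satisfies
$$q'=\Psi(u,m),\qquad m'=\Phi(u,m)-u+\Psi(u,m),\qquad u=v+q.\tag{9}$$
On $[0,1]$ the function $v=f$ is known. Thus (9) is an ordinary differential equation for $(q,m)$ whose right-hand side is uniformly Lipschitz in $(q,m)$ and square integrable in $t$. It has a unique solution with $q(0)=0$ and $m(0)=\int_0^1f$. The second equation in (7) then defines $v\in L^2(1,2;H)$. Since $(m-q)'(t)=v(t+1)-v(t)$, the function $m$ has the required form. Repeating this on $[1,2],[2,3],\dots$ proves existence and uniqueness.

(i) The pair $v(\tau+\cdot)+q(\tau)$, $q(\tau+\cdot)-q(\tau)$ solves (7) with datum $U(\tau)f$. This gives the semigroup law. Orbits are continuous because translation is continuous in $L^2$. For two trajectories,
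$$\|\Delta U(t)f\|^2=\int_t^{t+1}\|\Delta v\|^2+2\Big\langle\Delta q(t),\int_t^{t+1}\Delta v\Big\rangle+\|\Delta q(t)\|^2.$$
This function is locally absolutely continuous, and its derivative is
$$\|\Delta v(t+1)+\Delta q(t)\|^2-\|\Delta v(t)+\Delta q(t)\|^2+2\langle\Delta q'(t),\Delta m(t)\rangle=-\Lambda.$$

(ii) By (i), it suffices to take $t=\tau$. For $\sigma\in[\tau,\tau+1]$,
$$(U(\sigma)f)(s)-m(\sigma)=(u-m)(\sigma+s)+\int_\sigma^{\sigma+s}(m'-q').$$
Hence $\|U(\sigma)f-m(\sigma)\|\le E(\tau)$. Apply this with $\sigma=\tau$ and $\sigma=\tau+h$, and note that $\|m(\tau+h)-m(\tau)\|\le E(\tau)$.

(iii) For the constant datum $x$, take $q=0$ and $v=T^nx$ on $]n,n+1[$. Then $m(t)\in[u(t),Tu(t)]$ almost everywhere, so (7) holds by (8). This proves the first two assertions. In the last one, $q=0$ and $v(t+\cdot)=f$ for every $t\ge0$. Hence $v$ is almost everywhere a constant $x$, and (7) gives $x=Tx$. ∎

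**Lemma 4.** *Let $D\ni0$ be a closed convex subset of a Hilbert space and let $V:D\to D$ be nonexpansive with $V0=0$. Let $L$ be the set of $x$ such that $\mathbb Rx\subset D$ and $V$ is isometric on $\mathbb Rx$. Then $L$ is a closed linear subspace, and $V|_L$ is a linear isometry.*

*Proof.* For $x\in L$, strict convexity gives $V(rx)=rVx$. If $y\in D$, then $\|rVx-Vy\|^2\le\|rx-y\|^2$ for all real $r$. Letting $r\to\pm\infty$ yields
$$\langle Vx,Vy\rangle=\langle x,y\rangle,\qquad x\in L,\ y\in D.\tag{10}$$
The closed linear span $L'$ of $L$ lies in $D$, because $D$ is closed and convex. By (10), $V|_L$ extends to a linear isometry $V'$ on $L'$, and $\langle V'y,Vy\rangle=\|y\|^2$ for $y\in L'$. Since $\|Vy\|\le\|y\|=\|V'y\|$, we get $Vy=V'y$. Therefore $L'=L$. ∎

## 3. Main Results

We begin with mappings of bounded range. Such a mapping has a fixed point, by Browder's theorem [12] applied to the closed convex hull of its range.

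**Theorem 5.** *Let $T:C\to C$ be nonexpansive with $d=\operatorname{diam}T(C)<\infty$, and put $\omega(n)=\sup_{x\in C}\|T^{n+1}x-T^nx\|$ for $n\ge1$. Then $T$ embeds in a nonexpansive semigroup $\mathcal U$ on $\mathcal H$ such that $F(\mathcal U)=F(T)$ and*
$$\|U(t+n+h)f-U(t+n)f\|\le c\big(\delta+\sqrt{d\delta}\big),\qquad\delta=\omega(n)+\frac{n\operatorname{dist}(f,F(T))}{\sqrt t},\tag{11}$$
*for all $f\in\mathcal H$, $t>0$, $n\ge1$ and $h\in[0,1]$. Here $c$ is an absolute constant. Consequently, the following are equivalent:*

(a) *$T$ is u.a.r.;*

(b) *$\mathcal U$ is u.a.r.;*

(c) *$T$ embeds in some u.a.r. nonexpansive semigroup.*

*Proof.* By Lemma 2, we may assume that $C=H$.

*Step 1: a convex majorant for the residual.* Put $r(a)=\|Ta-a\|$ and
$$G_x(a)=\|Tx-a\|^2-\|x-a\|^2,\qquad g(a)=\sup_{x\in H}G_x(a).$$
Each $G_x$ is affine and continuous, so $g$ is convex and lower semicontinuous. We claim that
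$$r(a)^2\le g(a)\le2r(a)\big(d+r(a)\big).\tag{12}$$
The first inequality follows by taking $x=a$. For the second, put $\rho=\|Tx-a\|$. Then $\rho\le d+r(a)$ and $\|x-a\|\ge\|Tx-Ta\|\ge\rho-r(a)$. If $G_x(a)>0$, factoring the difference of squares gives $G_x(a)\le2\rho\,r(a)$. This proves (12).

*Step 2: an extension.* Give $H\times H$ the Hilbert norm $|(u,a)|^2=\|u\|^2+\frac12\|a\|^2$. Define
$$V_1(u,a)=(Tu,a),\qquad Q(u,a)=(b,b),\quad b=\tfrac13(2u+a).$$
Both mappings are nonexpansive, since $Q$ is the orthogonal projection onto the diagonal. Let
$$X=\{(x,y):y\in[x,Tx]\},\qquad Y=\{(u,a):3\max\{g(u),g(a)\}\le\|u-a\|^2\}.$$
Take $(x,y)\in X$ and $(u,a)\in Y$. Write $y=x+\theta(Tx-x)$ with $\theta\in[0,1]$, and put $w=(a-u)/3$. Then $u=b-w$ and $a=b+2w$. Expanding the squares gives
$$\begin{aligned}|V_1(x,y)-Q(u,a)|^2-|(x,y)-(u,a)|^2&=G_x(b)+2\theta\langle Tx-x,w\rangle-3\|w\|^2\\&=G_x(b-\theta w)-\tfrac13\|u-a\|^2.\end{aligned}$$
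Since $b-\theta w\in[u,a]$, the last expression is at most $\max\{g(u),g(a)\}-\frac13\|u-a\|^2\le0$. Thus $V_1|_X$ and $Q|_Y$ agree on $X\cap Y$ and together define a nonexpansive mapping on $X\cup Y$. By Lemma 1 it has a nonexpansive extension $V_2$ to $H\times H$. Put $V=\frac12(V_1+V_2)$.

*Step 3: the feedback.* We use a change of variables in the manner of Minty [13]. Superscripts denote components. Given $(u,m)$, the equation $a+V^{(2)}(u,a)=2m$ is equivalent to
$$a=\tfrac43m-\tfrac13V_2^{(2)}(u,a).$$
The right-hand side is $\frac13$-Lipschitz in $a$ and Lipschitz in $(u,m)$. Hence there is a unique solution $a=a(u,m)$, and it is Lipschitz. Define $\Phi=V^{(1)}(u,a)$ and $\Psi=m-a$. Then
$$a=m-\Psi,\qquad V(u,a)=(\Phi,m+\Psi).$$
It follows that $\Lambda=|\Delta(u,a)|^2-|\Delta V(u,a)|^2\ge0$, which is (6). If $(u,m)\in X$, then $V(u,m)=(Tu,m)$, so $a=m$ and (8) holds. Lemma 3 now provides a semigroup $\mathcal U$ in which $T$ embeds.

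Let $z\in F(T)$. The point $\zeta=(z,z)$ belongs to $X$ and is fixed by both $V_1$ and $V_2$. For $\xi=(u,a)$, the parallelogram law gives
$$|V\xi-\zeta|^2\le|\xi-\zeta|^2-|V\xi-V_1\xi|^2.$$
Here $V\xi-V_1\xi=(e,2\Psi)$, where $e=\Phi-Tu$. By Lemma 3(i), every trajectory therefore satisfies
$$\|U(t)f-z\|^2+\int_0^t\big(\|e\|^2+\|\Psi\|^2\big)\le\|f-z\|^2.\tag{13}$$
Together with Lemma 3(iii), this proves $F(\mathcal U)=F(T)$.

If $(u,a)\in Y$, then $2\Psi=\frac12(b-a)$, so $u-a=6\Psi$. Otherwise $\|u-a\|^2<3\max\{g(u),g(a)\}$. In both cases,
$$\|u-m\|\le7\|\Psi\|+\sqrt{3g(u)+3g(a)}.\tag{14}$$

*Step 4: the rate.* Fix $f$, $t$ and $n$, and let $R=\operatorname{dist}(f,F(T))$. The symbol $\lesssim$ denotes an inequality up to an absolute constant. Consider the disjoint intervals $]\tau,\tau+n+3[$ with $\tau\in\{0,n+3,2(n+3),\dots\}$ and $\tau\le t$. There are more than $t/(n+3)$ of them. By (13), one of them, say $I_0=\,]\tau,\tau+n+3[$, satisfies
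$$\int_{I_0}\big(\|e\|^2+\|\Psi\|^2\big)\le\varepsilon^2,\qquad\varepsilon=2R\sqrt{n/t}.\tag{15}$$
Note that $\varepsilon\le\sqrt n\,\varepsilon\le2\delta$. From (7),
$$u(s+1)=Tu(s)+\chi(s),\qquad\chi(s)=e(s)+\int_s^{s+1}\Psi,$$
and $\|\chi\|_{L^2(\tau,\tau+n+2)}\le2\varepsilon$. As $T$ is nonexpansive,
$$\|u(s+n)-T^nu(s)\|\le\sum_{k=0}^{n-1}\|\chi(s+k)\|.$$
By the Cauchy–Schwarz inequality, the right-hand side has norm at most $\sqrt{12n}\,\varepsilon$ in $L^2(\tau,\tau+3)$. The function $r$ is $2$-Lipschitz, and $r(T^nx)\le\omega(n)$ for all $x$. Hence
$$\|r(u)\|_{L^2(\tau+n,\tau+n+3)}\lesssim\delta.\tag{16}$$

Put $J=\,]\tau+n,\tau+n+2[$. We have $q'=\Psi$ and $m'=(Tu-u)+e+\Psi$. Thus (12), (15) and (16) give
$$\|m'\|_{L^2(J)}+\|q'\|_{L^2(J)}\lesssim\delta,\qquad\int_Jg(u)\lesssim d\delta+\delta^2.\tag{17}$$
To estimate $g(a)$, write $a(s)=m(s)-\Psi(s)=\int_0^1\tilde a(s,\sigma)\,d\sigma$, where
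$$\tilde a(s,\sigma)=u(s+\sigma)-\int_s^{s+\sigma}\Psi-\Psi(s).$$
For $s\in J$ we have $r(\tilde a(s,\sigma))\le r(u(s+\sigma))+2\varepsilon+2\|\Psi(s)\|$. Therefore $\|r(\tilde a)\|_{L^2(J\times]0,1[)}\lesssim\delta$. Jensen's inequality and (12) yield
$$\int_Jg(a)\le\int_J\int_0^1g(\tilde a)\lesssim d\delta+\delta^2.\tag{18}$$
Combining (14), (15), (17) and (18), we find $E(\tau+n)\lesssim\delta+\sqrt{d\delta}$. Since $\tau+n\le t+n$, Lemma 3(ii) proves (11).

Finally, (a) implies $\omega(n)\to0$, because the range of $T$ is bounded. Letting first $t\to\infty$ and then $n\to\infty$ in (11) gives (2) for $h\le1$. The triangle inequality extends this to all $h$. Thus (a) implies (b), and the implications (b)⇒(c)⇒(a) are immediate. ∎

**Corollary 6.** *Let $T:C\to C$ be nonexpansive and u.a.r., and let $B$ be a closed ball centered at a fixed point of $T$. Then $T|_{C\cap B}$ embeds in a u.a.r. nonexpansive semigroup on $\mathcal H$ whose fixed point set is $F(T)\cap B$.*

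*Proof.* The set $C\cap B$ is bounded, closed, convex and invariant under $T$, so Theorem 5 applies. ∎

For averaged mappings no boundedness is needed, and the feedback is explicit.

**Theorem 7.** *Let $T:C\to C$ be $\alpha$-averaged with $F(T)\ne\emptyset$. Then $T$ embeds in a u.a.r. nonexpansive semigroup $\mathcal U$ on $\mathcal H$ such that $F(\mathcal U)=F(T)$ and*
$$\|U(t+h)f-U(t)f\|\le\frac{48\operatorname{dist}(f,F(T))}{\sqrt{(1-\alpha)t}},\qquad f\in\mathcal H,\ t>0,\ h\in[0,1].\tag{19}$$

*Proof.* By Lemma 2, we may replace $T$ by a mapping on $H$ that satisfies (5). Put $\kappa=1-\alpha$, $\epsilon=\kappa/8$, $p=Tu-u$, $y=m-u$ and $\rho=\|p\|$. Let
$$w=\Big(1-\frac{\rho}{\|y\|}\Big)_+y,\qquad\Phi=Tu+\epsilon w,\qquad\Psi=-\epsilon w,$$
with $w=0$ when $y=0$. If $m\in[u,Tu]$, then $w=0$, so (8) holds.

We can write $y=w+\rho\xi$, where $\xi$ is a subgradient of the norm at $w$. For two arguments we then have $\Delta y=\Delta w+\rho\,\Delta\xi+(\Delta\rho)\tilde\xi$, where $\tilde\xi$ is the subgradient belonging to the second argument. Since $\langle\Delta w,\Delta\xi\rangle\ge0$, $\|\tilde\xi\|\le1$ and $|\Delta\rho|\le\|\Delta p\|$,
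$$\langle\Delta w,\Delta y\rangle\ge\|\Delta w\|^2-\|\Delta w\|\,\|\Delta p\|.\tag{20}$$
In particular $\|\Delta w\|\le\|\Delta y\|+\|\Delta p\|$, so $\Phi$ and $\Psi$ are Lipschitz. Using (5) and (20), we compute
$$\begin{aligned}\Lambda&=\|\Delta u\|^2-\|\Delta Tu\|^2+2\epsilon\langle\Delta w,\Delta y-\Delta p\rangle-\epsilon^2\|\Delta w\|^2\\&\ge\kappa\|\Delta p\|^2-4\epsilon\|\Delta w\|\,\|\Delta p\|+(2\epsilon-\epsilon^2)\|\Delta w\|^2\\&\ge(\kappa-4\epsilon)\|\Delta p\|^2+(\epsilon-\epsilon^2)\|\Delta w\|^2\\&\ge\frac{\kappa}{16}\big(\|\Delta p\|^2+\|\Delta w\|^2\big).\end{aligned}$$
Thus Lemma 3 applies. Comparison with the stationary trajectory at $z\in F(T)$ gives
$$\|U(t)f-z\|^2+\frac\kappa{16}\int_0^t\big(\|p\|^2+\|w\|^2\big)\le\|f-z\|^2.$$
By Lemma 3(iii), $F(\mathcal U)=F(T)$.

Let $R=\operatorname{dist}(f,F(T))$. There are more than $t/2$ even integers in $[0,t]$. One of them, $\tau$, satisfies
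$$\int_\tau^{\tau+2}\big(\|p\|^2+\|w\|^2\big)\le\frac{32R^2}{\kappa t}.$$
Since $\|u-m\|\le\|p\|+\|w\|$, $m'=p$ and $\|q'\|\le\|w\|$, we obtain $E(\tau)\le16R/\sqrt{\kappa t}$. Lemma 3(ii) gives (19). ∎

The order $t^{-1/2}$ is that of the known rate for the iterates of an averaged mapping [14]. It cannot be improved over the class of $\alpha$-averaged mappings. Indeed, if $V$ is the plane rotation through the angle $n^{-1/2}$ and $T=(1-\alpha)I+\alpha V$, then $\|T^{n+1}-T^n\|$ is of order $n^{-1/2}$.

We turn to obstructions. The finite-difference argument in the next proof is inspired by Beurling's criterion for the analyticity of linear semigroups [15].

**Theorem 8.** *Let $\mathcal U$ be a u.a.r. nonexpansive semigroup on a closed convex subset $D$ of a Hilbert space, and let $z\in F(\mathcal U)$. There is an integer $N$ such that every line through $z$ that lies in $D$, and on which $U(N)$ is isometric, is contained in $F(\mathcal U)$.*

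*Proof.* Assume that $z=0$, and let $L_\tau$ be the closed subspace that Lemma 4 associates with $U(\tau)$. Since all the mappings are nonexpansive,
$$x\in L_{\sigma+\tau}\iff x\in L_\sigma\ \text{ and }\ U(\sigma)x\in L_\tau.\tag{21}$$
In particular, the spaces $L_\tau$ decrease with $\tau$.

Let $B$ be the intersection of $D$ with the closed unit ball. The sets
$$\Big\{h\in[0,1]:\sup_{x\in B}\|U(k+h)x-U(k)x\|\le\tfrac1{16}\Big\},\qquad k\in\mathbb N,$$
are closed, and they cover $[0,1]$ by (2). By Baire's theorem, one of them contains an interval $[a,a+h_0]$ with $h_0>0$. Put $M=k+1$ for the corresponding $k$. The triangle inequality and the nonexpansiveness of $U(1-a)$ give
$$\|U(M+h)x-U(M)x\|\le\tfrac18,\qquad x\in B,\ 0\le h\le h_0.$$
If $y\in L_{M+h}$, then both $y$ and $U(h)y$ lie in $L_M$, where $U(M)$ is an isometry. By homogeneity,
$$\|U(h)y-y\|\le\tfrac18\|y\|,\qquad y\in L_{M+h},\ 0\le h\le h_0.\tag{22}$$

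Now take $x\in L_{M+1}$ and $h=1/(2j)\le h_0$ with $j\in\mathbb N$. The mapping $U(h)-I$ sends $L_{\tau+h}$ linearly into $L_\tau$. Hence, for $0\le i\le2j$, (22) gives
$$(U(h)-I)^ix\in L_{M+1-ih},\qquad\|(U(h)-I)^ix\|\le8^{-i}\|x\|.$$
By linearity on these subspaces,
$$U(1)x=\sum_{i=0}^{2j}\binom{2j}{i}(U(h)-I)^ix.$$
The terms with $i\le j$ belong to $L_{M+1/2}$. The remaining terms have total norm at most $4^j8^{-j}\|x\|$. Letting $j\to\infty$ shows that $U(1)x\in L_{M+1/2}$. By (21), $x\in L_{M+3/2}$.

Thus $L_{M+1}=L_{M+3/2}$. Applying (21) again gives $L_{M+1+\tau}=L_{M+3/2+\tau}$ for all $\tau\ge0$. Therefore $L_{M+1}=\bigcap_\tau L_\tau$. This space is invariant under $\mathcal U$, and every $U(t)$ is isometric on it. For $x\in L_{M+1}$ and $h\ge0$,
$$\|U(h)x-x\|=\|U(t+h)x-U(t)x\|\longrightarrow0\qquad(t\to\infty).$$
So $N=M+1$ has the required property. ∎

**Theorem 9.** *There is a linear operator $T$ on $\ell^2$ such that $\|T\|\le1$, $I-T$ is compact and $\|T^{n+1}-T^n\|\to0$, but $T$ does not embed in any u.a.r. nonexpansive semigroup, linear or nonlinear.*

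*Proof.* For $N\ge1$, let $J$ be the nilpotent shift $(y_0,\dots,y_N)\mapsto(0,y_0,\dots,y_{N-1})$ on $\mathbb R^{N+1}$. Put $\lambda=1-(N+1)^{-2}$ and
$$T_N=(\lambda I+J)(I+\lambda J)^{-1}.$$
For $x=(I+\lambda J)y$,
$$\|x\|^2-\|T_Nx\|^2=(1-\lambda^2)\big(\|y\|^2-\|Jy\|^2\big)=(1-\lambda^2)y_N^2.$$
Hence $T_N$ is nonexpansive and preserves the norm on a hyperplane. Requiring that $x,T_Nx,\dots,T_N^{N-1}x$ all lie in this hyperplane imposes $N$ linear conditions in dimension $N+1$. So there is $x^{(N)}\ne0$ with $\|T_N^Nx^{(N)}\|=\|x^{(N)}\|$.

The only eigenvalue of $T_N$ is $\lambda<1$, so $\|T_N^n\|\to0$ as $n\to\infty$. Moreover,
$$\|I-T_N\|=(1-\lambda)\|(I-J)(I+\lambda J)^{-1}\|\le\frac2{N+1}.$$
Let $T=\bigoplus_{N\ge1}T_N$. Then $I-T$ is compact, $F(T)=\{0\}$, and
$$\|T^{n+1}-T^n\|=\sup_N\|T_N^n(I-T_N)\|\to0.$$

Suppose that $T$ embeds in a u.a.r. nonexpansive semigroup $\mathcal U$. Since $U(n)0=0$ for all integers $n\ge0$, we have $\|U(h)0\|=\|U(n+h)0-U(n)0\|\to0$. Thus $0\in F(\mathcal U)$. Let $N\ge1$ be given by Theorem 8. The mapping $U(N)$ is isometric on the line $\mathbb Rx^{(N)}$, so $x^{(N)}\in F(T)$. This is a contradiction. ∎

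By Corollary 6, the restriction of this operator to every ball centered at the origin does embed in a u.a.r. semigroup. The obstruction is therefore a global one.

The semigroup in Theorem 7 is in general nonlinear even when $T$ is linear. The next theorem shows that this cannot be avoided. Its first part is a standard use of fractional powers, included to locate the threshold.

**Theorem 10.** *Let $\alpha\in\,]0,1[$.*

(i) *If $\alpha\le1/2$, every linear $\alpha$-averaged operator on $H$ embeds in a u.a.r. semigroup of linear contractions.*

(ii) *If $\alpha>1/2$ and $W$ is the backward shift on $\ell^2$, then $T=(1-\alpha)I+\alpha W$ embeds in a u.a.r. nonexpansive semigroup, but in no u.a.r. semigroup of linear contractions.*

*Proof.* (i) Write $T=(I+V)/2$ with $V$ linear and $\|V\|\le1$. Since $\ker(I+V)=\ker(I+V^*)$, the decomposition $H=\ker T\oplus H_1$, with $H_1=\overline{\operatorname{ran}T}$, reduces $T$. Embed $\ker T$ in $L^2(0,1;\ker T)$ with the left shift semigroup, which vanishes for $t\ge1$.

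On $H_1$, put $U(t)=\phi_t(V)$, where $\phi_t(\zeta)=((1+\zeta)/2)^t$. These functions belong to the disc algebra and have real Taylor coefficients. Von Neumann's inequality [16], which states that $\|\phi(V)\|\le\sup_{|\zeta|\le1}|\phi(\zeta)|$, shows that the $U(t)$ form a semigroup of contractions and that
$$\|U(t+h)-U(t)\|\le\sup_{|\zeta|\le1}|\phi_t(\zeta)|\,|\phi_h(\zeta)-1|.$$
For fixed $h$, the right-hand side tends to $0$ as $t\to\infty$, since $|\phi_1(\zeta)|<1$ for $\zeta\ne1$ and $\phi_h(1)=1$. For $t=1$, it tends to $0$ as $h\to0$. This gives strong continuity on $\operatorname{ran}T$, and hence on $H_1$. The direct sum of the two semigroups is the required one.

(ii) The first assertion follows from Theorem 7. Suppose that $T$ embeds in a linear u.a.r. semigroup $\mathcal U$. Put $S=U(1/2)$ and choose an integer $n$ with $\|S^{2n}(I-S)\|\le1/2$. For $|\zeta|<1$, the vector $k_\zeta=(1,\zeta,\zeta^2,\dots)$ satisfies
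$$S^2k_\zeta=\lambda k_\zeta,\qquad\lambda=1-\alpha+\alpha\zeta.$$
Take $\zeta\in\,]0,1[$ so close to $1$ that $\lambda^n>1/2$, and put $y=Sk_\zeta-\sqrt\lambda\,k_\zeta$. Then $Sy=-\sqrt\lambda\,y$, so
$$S^{2n}(I-S)y=\lambda^n(1+\sqrt\lambda)y.$$
This forces $y=0$. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. The function
$$\psi(\zeta)=\langle Sk_\zeta,e_0\rangle=\sum_{j\ge0}\langle Se_j,e_0\rangle\zeta^j$$
is real analytic on $]-1,1[$. We have shown that $\psi(\zeta)^2=1-\alpha+\alpha\zeta$ for $\zeta$ near $1$, so this identity holds on the whole interval. Its right-hand side is negative near $-1$, because $\alpha>1/2$. This is impossible. ∎

## 4. Application

We return to the iteration (3). We take the unconstrained case $C=H$, in which its last step cannot leave the domain of the mappings.

Let $F_1,\dots,F_l:H\to H$ be monotone and $L$-Lipschitz, and let $T_1,T_2:H\to H$ be nonexpansive. Assume that
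$$\Omega=\bigcap_{i=1}^lF_i^{-1}(0)\cap F(T_1)\cap F(T_2)\ne\emptyset.$$
Let $\varphi:H\to H$ be $k$-Lipschitz with $0<k<1$. Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/k$. Then $A-\gamma\varphi$ is Lipschitz and strongly monotone, so there is a unique $x^\star\in\Omega$ with
$$\langle(A-\gamma\varphi)x^\star,x-x^\star\rangle\ge0,\qquad x\in\Omega.\tag{23}$$
The discrete scheme of [1, Theorem 9] reads
$$\begin{aligned}z_{n,i}&=x_n-\lambda_{n,i}F_i\big(x_n-\lambda_{n,i}F_i(x_n)\big),\\y_n&=\alpha_nx_n+\sum_{i=1}^l\beta_{n,i}z_{n,i}+\gamma_nT_1^nx_n+\eta_nT_2^nx_n,\\x_{n+1}&=\theta_n\gamma\,\varphi(x_n)+(I-\theta_nA)y_n.\end{aligned}\tag{24}$$

**Theorem 11.** *Suppose that $T_1$ and $T_2$ are u.a.r., and let $\{x_n\}$ be a bounded sequence generated by (24). Then there are extensions of $F_i$, $\varphi$ and $A$ to $\mathcal H$, with the same properties and constants, and u.a.r. nonexpansive semigroups $\mathcal U_1,\mathcal U_2$ on $\mathcal H$, such that:*

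(i) *the semigroup scheme (3), with $t_n=n$ and the same parameters and starting point, generates $\{x_n\}$;*

(ii) *the variational inequality (23) for the new data has the same unique solution $x^\star$.*

*Proof.* Choose a closed ball $B\subset H$ centered at $x^\star$ that contains $\{x_n\}$. By Corollary 6, $T_j|_B$ embeds in a u.a.r. semigroup $\mathcal U_j$ on $\mathcal H$ with $F(\mathcal U_j)=F(T_j)\cap B$.

For $f\in\mathcal H$, the mean $\bar f=\int_0^1f$ is the orthogonal projection of $f$ onto $H$. Define
$$F_i(f)=F_i(\bar f),\qquad\varphi(f)=\varphi(\bar f),\qquad(Af)(s)=A(f(s)).$$
These extensions retain monotonicity, self-adjointness and all the stated constants, as applicable. Since $U_j(n)x_n=T_j^nx_n$, assertion (i) follows by induction.

The new common solution set is $\Omega\cap B$. It contains $x^\star$, and $x^\star$ satisfies (23) on it. Strong monotonicity gives uniqueness, which proves (ii). ∎

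Under the parameter conditions of [1], boundedness of $\{x_n\}$ is automatic: it follows from the estimates (23)–(25) of that paper, which do not use asymptotic regularity. Thus, for u.a.r. mappings on the whole space, [1, Theorem 9] is a special case of [1, Theorem 8].

The localization to a ball is essential in this argument, by Theorem 9. So is the regularity assumption, since a mapping that is not u.a.r., such as $-I$, embeds in no u.a.r. semigroup.
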